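# Nearly Linear Time Power Iterations from One Sketch, for Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor decomposition algorithms spend most of their time contracting a tensor with vectors. For order $p$ and dimension $n$, Deng, Song and Yin answer these contractions from a sketch in $\widetilde O(n^{p-1}/\epsilon^2)$ time. They analyze its error as if it were one fixed tensor of small spectral norm. We ask whether a fast sketch can really have this property.

We give a linear sketch of size $\widetilde O(\mathrm{poly}(p)\,n/\epsilon^2)$, computable in nearly linear time. From it one obtains a tensor $\widehat A$ with $\|\widehat A-A\|\le\epsilon\|A\|_F$, whose contractions take $\widetilde O(\mathrm{poly}(p)\,n/\epsilon^2)$ time. For every fixed order, the sketch size and the size of the circuit for $\widehat A$ are both optimal up to logarithms. Being correct on all queries at once therefore needs essentially no more space than being correct on one.

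## 1 Introduction

Higher-order moments and multi-way data are stored as tensors, and many learning algorithms work by decomposing them. A standard tool is the tensor power method [AGH+14], which repeatedly replaces a unit vector $u$ by the normalized contraction $A(I,u,\dots,u)$. For $A\in\mathbb R^{n^p}$, an exact step reads $n^p$ numbers.

Sketching lowers this cost, but each query of the power method depends on the earlier answers. Deng, Song and Yin [DSY23, Lemma D.2] address this by writing out $u^{\otimes(p-1)}$ and passing it to the adaptive data structure of [CN22]. Their preprocessing takes $\widetilde O(n^p/\epsilon^2)$ time and each query takes $\widetilde O(n^{p-1}/\epsilon^2)$ time. The error is bounded coordinate by coordinate, and has Euclidean norm $O(\epsilon\|A\|_F)$.

Their convergence analysis uses a different description of the error. The proof of their Theorem C.1 treats it as a tensor $\overline E$ of small spectral norm, added to the input noise. The data structure does not supply such a tensor, since its answers are randomized and are not multilinear in the query. Such a tensor would be useful: adaptivity would become irrelevant, and every spectral-norm perturbation theorem would apply unchanged. This suggests the following question.

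> *Can a small sketch of $A$ answer every query with an exact contraction of one tensor $A+\overline E$, where $\|\overline E\|\le\epsilon\|A\|_F$? How cheap can an iteration then be?*

### 1.1 Our Result

The answer is yes, and the exponent of $n$ is one at every order.

**Theorem 1.1** (Informal version of Theorem 4.4). *There is a random linear sketch of size $\widetilde O(p^5n/\epsilon^2)$ with the following property. For each $A\in\mathbb R^{n^p}$, with probability $0.9$, it yields a tensor $\widehat A$ with $\|\widehat A-A\|\le\epsilon\|A\|_F$. Preprocessing takes $\widetilde O(p^2n^p)$ time, and each power iteration on $\widehat A$ takes $\widetilde O(p^6n/\epsilon^2)$ time.*

**Theorem 1.2** (Informal version of Theorem D.1). *Let $n^{-(p-1)/2}\le\epsilon\le10^{-5}$. Estimating even a single contraction needs $\Omega(n/\epsilon^2)$ linear measurements or bits. For some $A$, every multilinear circuit within $\epsilon\|A\|_F$ of $A$ has $\widetilde\Omega(n/\epsilon^2)$ gates.*

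If one needs only the power iterations, and neither linearity nor the tensor $\widehat A$, a lighter structure suffices.

**Theorem 1.3** (Informal version of Theorem C.1). *One sample of $m=O(n\log(p/\epsilon)/\epsilon^2)$ entries of $A$ estimates $A(I,u,\dots,u)$ within $\epsilon\|A\|_F$ for all unit $u$ simultaneously, in $O(pm)$ time per query.*

### 1.2 Related work

The table compares methods with polynomial preprocessing, for fixed $p$ and error $\epsilon\|A\|_F$, ignoring logarithms. The second and fourth rows are routine consequences of the cited work.

| Method | Time per iteration | One fixed tensor | Linear sketch |
|---|---|---|---|
| [DSY23] | $n^{p-1}/\epsilon^2$ | no | yes |
| Recursive sketch and a net [AKK+20, BKW22] | $n^2/\epsilon^2$ | yes | yes |
| Sparsification [XY21] | $n/\epsilon^2+n^{p/2}/\epsilon$ | yes | no |
| Truncated hierarchical SVD [Gra10] | $n/\epsilon^2+1/\epsilon^6$ | yes | no |
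| Theorem 1.1 | $n/\epsilon^2$ | yes | yes |

For $p\ge5$ and $\epsilon=n^{-1/2}$, each earlier row is at least $n^3$, while the last is $n^2$. Combining truncation with sparsification closes part of the gap, and all of it when $p=3$, but does not give a linear sketch.

**Tensor sketching.** TensorSketch was applied to the power method in [WTSA15]. Its estimates are accurate for queries fixed in advance. Adaptive queries can be handled with fresh randomness, by keeping the whole tensor [SWZ16] or $\widetilde O(n)$ independent sketches as in [CN20]. We use the recursive sketch of [AKK+20]. The analysis in [BKW22] shows that its building block preserves $e^h$ norms with about $h^2/\epsilon^2$ rows, and that the square on $h$ is necessary.

**Tensor sparsification.** Sampling entries gives spectral-norm approximations [NDT15, XY21], and sharp bounds were obtained recently in [ZZ26]. The term $n^{p/2}/\epsilon$ is unavoidable for sparse tensors. For $n^{-p/2}\le\epsilon\le1/2$, an approximation of the constant unit tensor has entries at most $2\epsilon$ that sum to at least $n^{p/2}/2$.

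**Low-rank approximation.** Some tensor of rank $1/\epsilon^2$ is always within $\epsilon\|A\|_F$ of $A$, but the algorithm of [FKKV05] for finding one is exponential in $1/\epsilon$. Streaming Tucker approximation [SGL+20] stores one sketch per mode and one for the core, as we do. Its core is dense, and so has size exponential in $p$.

**Roadmap.** Section 2 explains the ideas and Section 3 fixes notation. Section 4 gives the algorithm and its guarantees. Section 5 discusses limitations. All proofs are in the appendix.

## 2 Technique Overview

Let $S$ be a recursive sketch, and consider the estimate $\langle SA,S(x_1\otimes\cdots\otimes x_p)\rangle$. A net of all queries has $e^h$ points with $h\approx n$, so the known analysis needs dimension $n^2/\epsilon^2$. Two steps remove the extra factor of $n$.

**Separating the square from the accuracy.** The known analysis treats both sides of the inner product as arbitrary. Here one side is the single tensor $A$, which a randomized Hadamard transform makes flat. We split the transformed query into small and large coordinates, in the spirit of [FKS89].

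The small coordinates obey Bernstein's inequality. Only $O(h)$ large coordinates are sampled, so Cauchy–Schwarz bounds their contribution by the norm of the sketched query. That norm only has to be right up to a constant factor. The required dimension is therefore $h^2+h/\epsilon^2$ instead of $h^2/\epsilon^2$.

**Making the square affordable.** Each unfolding of $A$ has at most $1/\epsilon^2$ singular values above $\epsilon\|A\|_F$. An independent sketch finds a subspace of dimension $d\approx\min\{n,1/\epsilon^2\}$ in each mode, outside which $A$ is negligible in spectral norm. We project every query onto these subspaces, at cost $nd\lesssim n/\epsilon^2$. Now $h\approx d$, and
$$h^2+h/\epsilon^2\lesssim n/\epsilon^2 .$$
The projections are linear in the query, so the estimate is still a tensor.

## 3 Preliminary

Throughout, $p\ge3$, $\epsilon\in(0,1)$ and $L:=\ln(np/\epsilon)$. The notation $\widetilde O$ hides a fixed power of $L$. Time counts real arithmetic operations and comparisons. After padding with zeros, $n\ge2$ is a power of two.

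We view $A\in\mathbb R^{n^p}$ as a multilinear form, and an argument $I$ leaves a mode uncontracted. The spectral norm is
$$\|A\|:=\max_{\|x_1\|_2=\dots=\|x_p\|_2=1}|A(x_1,\dots,x_p)|.$$
It dominates the norm used in [DSY23], which takes all $x_t$ equal. The unfolding $M_t\in\mathbb R^{n\times n^{p-1}}$ has its rows indexed by mode $t$ of $A$. We write $H$ for an orthogonal Hadamard matrix of the appropriate size.

**Definition 3.1** (Multilinear circuit). The inputs are the coordinates of $x_1,\dots,x_p$, and those of $x_t$ have type $\{t\}$. A gate does one of two things:

- it takes a real linear combination of two values of the same type; or
- it multiplies two values of disjoint types, and has their union as its type.

The last gate is the output and has type $[p]$.

Given such a circuit with $s$ gates, all first derivatives of the output can be computed in $O(s)$ time [BS83]. In particular, this gives the contraction with any one mode left free.

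**Definition 3.2** (Hadamard sampler). Let $c\in\{1,2\}$ and let $D_1,D_2$ be independent random diagonal sign matrices. Let $Q\in\mathbb R^{R\times R}$ be $HD_1$ if $c=1$, and $HD_1\otimes HD_2$ if $c=2$. Draw $\iota_1,\dots,\iota_m\in[R]$ independently and uniformly, where $m\le R$. The sampler of degree $c$ with $m$ rows is
$$(Gb)_j:=\sqrt{R/m}\,(Qb)_{\iota_j}.$$
It satisfies $\mathbb E[G^\top G]=I$.

**Definition 3.3** (Chain). Let $N\ge n$ be a power of two, and let $d_t:=\min\{n^t,N\}$. For $t\ge2$, define $G_t:\mathbb R^{d_{t-1}}\otimes\mathbb R^n\to\mathbb R^{d_t}$ as follows. It is the identity if $n^t\le N$, and otherwise an independent sampler of degree $2$ with $N$ rows. The chain on $t$ modes is given by $S_1:=I$ and $S_t:=G_t(S_{t-1}\otimes I)$.

## 4 The Sketch for General Order $p\ge3$

We use the parameters
$$r:=\lceil36p/\epsilon^2\rceil,\qquad d:=\min\{n,\lceil C_1rL^5\rceil\},\qquad h:=\lceil pd\ln(5p)\rceil,$$
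and let $N$ be the least power of two with
$$N\ge n+C_2\,p^2\,(h^2+h/\epsilon^2)\,L^4. \tag{1}$$
Since $d\le n$, we have $\ln(nN)\le O(L)+\ln C_2$, whatever the value of $C_1$. We first fix a large absolute constant $C_2$, and then a large $C_1$.

**Algorithm 1.**

*Sketch$(A)$.*

1. Draw a chain $S$ on $p$ modes, and store $w:=SA$.
2. If $d<n$, draw an independent chain $S'$ on $p-1$ modes and an independent sampler $J$ of degree $1$ with $d$ rows. Put $\Psi:=JS'$, and store $Y_t:=M_t\Psi^\top\in\mathbb R^{n\times d}$ for each $t\in[p]$.

*Decode.*

3. Let $P_t$ be the orthogonal projection onto the column span of $Y_t$, stored through an orthonormal basis. If $d=n$, let $P_t:=I$.
4. Return the circuit for
$$\widehat A(x_1,\dots,x_p):=\langle w,\;S(P_1x_1\otimes\cdots\otimes P_px_p)\rangle .$$

### 4.1 Useful facts

The first fact is [BKW22, Theorem 2.3] with failure probability $e^{-2h}$ per vector. The restricted isometry property that it assumes is supplied by [FR13, Theorem 12.31].

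**Fact 4.1.** *Suppose that*

- *$G$ is a sampler of degree $c\in\{1,2\}$ on $\mathbb R^R$ with $m$ rows;*
- *$\mathcal B\subset\mathbb R^R$ is a fixed set of at most $e^h$ vectors, where $h\ge1$;*
- *$\gamma\in(0,1)$ and $m\ge C\gamma^{-2}h^c\ln^4(2R)$, for an absolute constant $C$.*

*Then, with probability at least $1-e^{-h}-m^{-2}$, every $b\in\mathcal B$ satisfies $\big|\|Gb\|_2^2-\|b\|_2^2\big|\le\gamma\|b\|_2^2$.*

The next fact is [O'D14, Theorem 9.21], applied to each coordinate and combined by Minkowski's inequality.

**Fact 4.2.** *If the coordinates of $X$ are polynomials of degree at most $2$ in independent random signs, then for $q\ge2$,*
$$(\mathbb E\|X\|_2^q)^{1/q}\le(q-1)(\mathbb E\|X\|_2^2)^{1/2}.$$

**Fact 4.3** ([Pin94]). *Let $X_j$ be independent centered vectors in a Euclidean space, with $\|X_j\|_2\le a$ and $\sum_j\mathbb E\|X_j\|_2^2\le v$. Then*
$$\Pr\Big[\big\|\textstyle\sum_jX_j\big\|_2\ge s\Big]\le2\exp\Big(-\frac{s^2}{2v+2as/3}\Big).$$

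### 4.2 Guarantee, convergence and deflation

**Theorem 4.4** (Formal version of Theorem 1.1). *Suppose that*

- *$p\ge3$ and $\epsilon\in(0,1)$;*
- *$A\in\mathbb R^{n^p}$ is arbitrary, and does not depend on the randomness of Algorithm 1.*

*Then:*

1. *With probability at least $0.9$, $\|\widehat A-A\|\le\epsilon\|A\|_F$.*
2. *The sketch consists of $\widetilde O(p^5n/\epsilon^2)$ linear measurements of $A$. Its random choices occupy $\widetilde O(p^6n/\epsilon^2)$ words.*
3. *$\widehat A$ is given by a multilinear circuit with $\widetilde O(p^6n/\epsilon^2)$ gates.*
4. *Sketching and decoding take $\widetilde O(p^2n^p)$ time. Updating the sketch by a rank-one tensor takes $\widetilde O(p^6n/\epsilon^2)$ time.*

If $A$ is symmetric, we may replace $\widehat A$ by its symmetrization, which is no farther from $A$. Its power iteration is $\frac1p\nabla_u\widehat A(u,\dots,u)$, and has the same cost.

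Deflation is performed exactly. Subtracting $k$ terms $\widehat\lambda_j\widehat v_j^{\otimes p}$ adds $O(k(n+p))$ time per iteration. It leaves $\overline E=\widehat A-A$ unchanged, however the terms were chosen.

**Corollary 4.5.** *Suppose that*

- *$A=\sum_{j=1}^k\lambda_jv_j^{\otimes p}+E$, with orthonormal $v_j$ and $\lambda_1\ge\dots\ge\lambda_k>0$;*
- *Part 1 of Theorem 4.4 holds, and $\eta:=\|E\|+\epsilon\|A\|_F$;*
- *$i\in[k]$ satisfies $\eta\le\lambda_i\tau_*/10$, where $\tau_*:=\min\{p^{-1/2},(\lambda_i/(8\lambda_1))^{1/(p-2)}\}$.*

*Run the power method on $\widehat A$, and let $\tau_T$ be the tangent of the angle between the $T$-th iterate and the line through $v_i$. Then every start with $\tau_0\le\tau_*$, even one that depends on the sketch, satisfies $\tau_T\le4^{-T}+3\eta/\lambda_i$.*

## 5 Conclusion

The error of a fast sketch can be a genuine tensor of small spectral norm. For fixed order, the sketch size and the circuit size are then both $\widetilde\Theta(n/\epsilon^2)$, in the range of Theorem 1.2.

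The result has three limitations.

- As in [DSY23], the error is relative to $\|A\|_F$. A uniformly random start has signal about $n^{-(p-1)/2}$, so we claim no speedup over exact contraction for that first phase.
- The queries may be adaptive, but $A$ may not. Linear sketches can be attacked through adaptive inputs [CS26].
- We have not optimized the power of $p$.

It remains open whether a linear sketch with these guarantees can process a single-entry update in polylogarithmic time.

# Appendix

**Roadmap.** Appendix A analyzes the projections and the chain. Appendix B proves Theorem 4.4 and Corollary 4.5. Appendix C gives the sampling structure, and Appendix D gives the lower bounds.

## A More Analysis

### A.1 The projections

The block argument below is adapted from stable-rank bounds for matrix sketches [CNW16].

**Lemma A.1.** *With probability at least $0.98$, for every $t\in[p]$ and every $x$ with $P_tx=0$,*
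$$\|M_t^\top x\|_2\le3\|A\|_F\|x\|_2/\sqrt r .$$

*Proof.* The claim is trivial if $d=n$, so assume $d<n$. Order the $n$ right singular vectors of $M_t$ by decreasing singular values $\sigma_1\ge\sigma_2\ge\cdots$. Cut them into consecutive blocks of $r$, with spans $Z_0,Z_1,\dots$. Take a $1/4$-net of the unit sphere of each span. Over all $t$, this gives at most $pn9^r$ vectors.

We first show that $\Psi$ nearly preserves their norms. Consider a sampler $G$ in $S'$, acting on $\mathbb R^R$ with $R\le nN$, and condition on the earlier samplers. By the singular value decomposition, the current image of a net vector is $\sum_{i\le R}b_i\otimes y_i$ with orthonormal $y_i$. Its next image has squared norm $\sum_i\|Gb_i\|_2^2$.

So $G$ needs to preserve only $pn9^r\cdot nN\le e^h$ vectors. By (1), Fact 4.1 applies with $\gamma=1/(20p)$. By the choice of $d$, it also applies to $J$, with $\gamma=1/20$ and with $\ln(100pn9^r)$ in place of $h$. The total failure probability is at most
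$$p(e^{-h}+N^{-2})+1/200+d^{-2}\le0.02.$$

Outside this event, $\big|\|\Psi b\|_2^2-1\big|\le1/8$ on the nets. The largest absolute value of a quadratic form on a sphere is at most twice its largest on a $1/4$-net. Hence
$$\tfrac34\|b\|_2^2\le\|\Psi b\|_2^2\le\tfrac54\|b\|_2^2\qquad\text{for all } i \text{ and all } b\in Z_i. \tag{2}$$

Now let $P_tx=0$, so that $\Psi M_t^\top x=Y_t^\top x=0$. Write $M_t^\top x=\sum_{i\ge0}b_i$ with $b_i\in Z_i$. Then $\Psi b_0=-\sum_{i\ge1}\Psi b_i$, and (2) gives $\|b_0\|_2\le2\sum_{i\ge1}\|b_i\|_2$. Let $x_{(i)}$ be the component of $x$ in the $i$-th block of left singular vectors. We obtain
$$\|M_t^\top x\|_2\le3\sum_{i\ge1}\sigma_{ir+1}\|x_{(i)}\|_2\le3\Big(\sum_{i\ge1}\sigma_{ir+1}^2\Big)^{1/2}\|x\|_2\le\frac{3\|A\|_F\|x\|_2}{\sqrt r}.$$
The first step uses $\|b_i\|_2\le\sigma_{ir+1}\|x_{(i)}\|_2$, and the second is Cauchy–Schwarz. The third holds because $\sigma_{ir+1}^2$ is at most the average of the squared singular values in the preceding block. ∎

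**Lemma A.2.** *Let $A_P(x_1,\dots,x_p):=A(P_1x_1,\dots,P_px_p)$. On the event of Lemma A.1, $\|A-A_P\|\le\epsilon\|A\|_F/2$.*

*Proof.* For unit vectors $x_t$, put $c_t:=\|(I-P_t)x_t\|_2\prod_{s<t}\|P_sx_s\|_2$. The squares telescope, giving $\sum_tc_t^2=1-\prod_t\|P_tx_t\|_2^2\le1$. Therefore
$$
\begin{aligned}
|(A-A_P)(x_1,\dots,x_p)|
&\le\sum_{t=1}^p\big|A(P_1x_1,\dots,P_{t-1}x_{t-1},(I-P_t)x_t,x_{t+1},\dots,x_p)\big|\\
&\le\frac{3\|A\|_F}{\sqrt r}\sum_{t=1}^pc_t\\
&\le3\sqrt{p/r}\,\|A\|_F .
\end{aligned}
$$
The first step replaces one argument at a time, the second is Lemma A.1, and the third is Cauchy–Schwarz. Finally, $3\sqrt{p/r}\le\epsilon/2$. ∎

### A.2 One sampler against a fixed tensor

The next lemma separates $h^2$ from $1/\epsilon^2$. It needs no lower bound on $N$, because the norm of the sketched query appears in its conclusion.

**Lemma A.3.** *Suppose that*

- *$G$ is a sampler of degree $2$ on $\mathbb R^R$ with $N$ rows, where $R\ge2$;*
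- *$B$ is a fixed matrix with $R$ rows and any number of columns;*
- *$\mathcal B\subset\mathbb R^R$ is a fixed set of at most $e^h$ vectors.*

*Then, with probability at least $1-N^{-2}-3e^{-2h}$, every $b\in\mathcal B$ satisfies*
$$\|(GB)^\top Gb-B^\top b\|_2\le11\ln R\cdot\sqrt{h/N}\,\|B\|_F\,\big(7\|b\|_2+3\|Gb\|_2\big).$$

*Proof.* Assume $B\neq0$. Each row of $QB$ has degree $2$ in the signs, and its expected squared norm is $\|B\|_F^2/R$. Put $K:=11\ln R\cdot\|B\|_F$. Apply Fact 4.2 with $q=4\ln R$, then Markov's inequality and a union bound. With probability at least $1-R^{-3}\ge1-N^{-2}$, all rows have norm at most $K/\sqrt R$. Fix such signs. The sampled positions remain independent and uniform.

Fix $b$, scaled to be a unit vector, and define
$$W_j:=\frac{\sqrt R}{K}\,(\text{row }\iota_j\text{ of }QB),\qquad\phi_j:=\sqrt R\,(Qb)_{\iota_j}.$$
Then $\|W_j\|_2\le1$, $\mathbb E\phi_j^2=1$ and $\sum_j\phi_j^2=N\|Gb\|_2^2$. Since $Q$ is orthogonal,
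$$(GB)^\top Gb-B^\top b=\frac KN\sum_{j=1}^N\big(W_j\phi_j-\mathbb E[W_j\phi_j]\big). \tag{3}$$
Let $\theta:=\sqrt{N/h}$. Call $j$ large if $|\phi_j|>\theta$, and small otherwise. We split the sum in (3) into three parts.

*Small terms.* The centered versions of $W_j\phi_j\mathbf 1[j\text{ small}]$ have norm at most $2\theta$ and second moment at most $1$. Apply Fact 4.3 with $s=6\sqrt{Nh}$. The exponent is $36Nh/(2N+8N)\ge3h$. So their sum has norm at most $6\sqrt{Nh}$, except with probability $2e^{-3h}$.

*Mean of the large terms.* Its norm is at most $N\,\mathbb E[\phi_1^2]/\theta=\sqrt{Nh}$.

*Large terms.* Their number $\nu$ is binomial with mean at most $N/\theta^2=h$. Thus
$$\Pr[\nu\ge5h]\le e^{(e-1)h-5h}\le e^{-3h}.$$
When $\nu<5h$, Cauchy–Schwarz gives
$$\sum_{j\text{ large}}\|W_j\phi_j\|_2\le\sqrt{\nu}\,\Big(\sum_j\phi_j^2\Big)^{1/2}\le3\sqrt{Nh}\,\|Gb\|_2 .$$

Add the three bounds, substitute into (3), and take a union bound over $\mathcal B$. ∎

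### A.3 The whole chain

**Lemma A.4.** *Let $V_1,\dots,V_p\subseteq\mathbb R^n$ be fixed subspaces of dimension at most $d$. With probability at least $0.98$ over $S$, all unit vectors $x_t\in V_t$ satisfy*
$$|\langle SA,S(x_1\otimes\cdots\otimes x_p)\rangle-A(x_1,\dots,x_p)|\le\epsilon\|A\|_F/2 .$$

*Proof.* Take a $1/(2p)$-net of the unit sphere of each $V_t$. Their product has at most $(5p)^{pd}\le e^h$ points. The error is a multilinear form, so its supremum is at most twice its maximum on this product. It suffices to prove the bound $\epsilon\|A\|_F/4$ there.

Let $A_t:=(S_t\otimes I)A\in\mathbb R^{d_t}\otimes\mathbb R^{n^{p-t}}$. For a point of the net, let $z_t:=S_t(x_1\otimes\cdots\otimes x_t)$. The sequence $\|A_t\|_F^2$ is a nonnegative martingale. By Doob's inequality, with probability at least $0.99$ we have $\|A_t\|_F\le10\|A\|_F$ for all $t$.

For each $G_t$ that is not the identity, condition on the earlier samplers. This fixes the set $\mathcal B$ of vectors $z_{t-1}\otimes x_t$. It also fixes the matrix $B$ obtained from $A_{t-1}$ by using its first two modes as the row index. Apply Fact 4.1 to $\mathcal B$ with $\gamma=1/p$, which the term $h^2$ in (1) permits. Apply Lemma A.3 to $B$ and $\mathcal B$. Since $h\ge p\ln(5p)$, the failure probabilities sum to at most
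$$p\,(e^{-h}+2N^{-2}+3e^{-2h})\le0.01 .$$

Assume that none of these events fails. Then $\|z_t\|_2^2\le(1+1/p)^p\le4$ for every $t$ and every point of the net. Define $f_t:=A_t(z_t,x_{t+1},\dots,x_p)$. The true value is $f_1$, and the estimate is $f_p$.

If $G_t$ is the identity, then $f_t=f_{t-1}$. Otherwise, $f_t-f_{t-1}$ is the inner product of the error vector in Lemma A.3 with the unit vector $x_{t+1}\otimes\cdots\otimes x_p$. Hence
$$
\begin{aligned}
|f_p-f_1|&\le p\cdot11\ln(nN)\cdot\sqrt{h/N}\cdot10\|A\|_F\cdot(14+6)\\
&\le\epsilon\|A\|_F/4 .
\end{aligned}
$$
The first step sums Lemma A.3 over $t$, and the second uses the term $h/\epsilon^2$ in (1). ∎

## B Combine

*Proof of Theorem 4.4.*

**Part 1.** The ranges of the $P_t$ have dimension at most $d$ and are independent of $S$. So Lemma A.4 gives $\|\widehat A-A_P\|\le\epsilon\|A\|_F/2$. Adding Lemma A.2 proves the claim, with probability at least $0.96$.

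**Part 2.** We have both $d\le n$ and $d=\widetilde O(p/\epsilon^2)$. Therefore
$$h^2=\widetilde O(p^2d^2)=\widetilde O(p^3n/\epsilon^2),\qquad h/\epsilon^2=\widetilde O(pn/\epsilon^2).$$
This gives $N=\widetilde O(p^5n/\epsilon^2)$. The sketch has at most $N+pnd$ entries. The signs and sampled positions occupy $O(pN)$ words.

**Part 3.** The projections use $O(pnd)$ linear gates. Computing $G_t(z\otimes x)$ takes at most two fast Hadamard transforms and $N$ products. The circuit therefore has $O(pnd+pN\log N)$ gates.

**Part 4.** On a dense input, $G_t$ acts on $n^{p-t}$ vectors of length at most $n^t$, which costs $\widetilde O(n^p)$. The same bound holds for each sampler in $\Psi$, applied to all $n$ rows of one unfolding. There are $O(p^2)$ such steps. The orthonormal bases cost $O(pnd^2)\le O(pn^p)$. A rank-one update evaluates $p+1$ chains on rank-one inputs. The chain $S$ costs $\widetilde O(pN)$, and each of the $p$ evaluations of $\Psi$ would cost the same with the parameters above.

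To remove this extra factor of $p$, give $S'$ its own width. The proof of Lemma A.1 only needs to preserve $pn9^r\cdot nN\le e^{d}$ vectors per sampler. It therefore holds verbatim, with $d$ in place of $h$, for the least power of two $N'\ge n+C_2p^2d^2L^4$. We have $N'\le N$ and $N'=\widetilde O(p^3n/\epsilon^2)$. With this choice, an update costs $\widetilde O(pN+p^2N'+pnd)=\widetilde O(p^6n/\epsilon^2)$. ∎

*Proof of Corollary 4.5.* We have
$$\widehat A(I,u,\dots,u)=\sum_j\lambda_j\langle v_j,u\rangle^{p-1}v_j+\zeta,\qquad\|\zeta\|_2\le\eta .$$
If $u$ has tangent $\tau\le\tau_*$, then $|\langle v_i,u\rangle|^{p-1}\ge(1+1/p)^{-p/2}\ge0.6$. The next tangent $\tau'$ therefore satisfies
$$\tau'\le\frac{\lambda_1\tau^{p-1}+\eta}{0.6\lambda_i-\eta}\le\frac\tau4+\frac{2\eta}{\lambda_i}\le\tau_* .$$
The second step uses $\eta\le0.1\lambda_i$ and $\tau^{p-2}\le\lambda_i/(8\lambda_1)$. The third uses $\eta\le\lambda_i\tau_*/10$. Summing the geometric series proves the claim. ∎

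## C A Sampling Data Structure

This section combines length-squared estimation of inner products, as in [Tan19], with the method of intersecting confidence intervals from [DLLO16].

**Theorem C.1** (Formal version of Theorem 1.3). *For each $A\in\mathbb R^{n^p}$, one can store the $n$ slice norms and $m=O(n\log(p/\epsilon)/\epsilon^2)$ sampled entries so that the following holds. With probability at least $1-e^{-n}$, a deterministic $O(pm)$-time procedure returns, for every unit $u$, a vector within $\epsilon\|A\|_F$ of $A(I,u,\dots,u)$.*

*Proof.* **Rounding.** Let $\xi:=\epsilon/(4p)$. Round each coordinate of $u$ toward zero to a multiple of $\xi/\sqrt n$. This changes the contraction by at most $\epsilon\|A\|_F/4$. The rounded vectors correspond to integer vectors of $\ell_1$ norm at most $n/\xi$. Their number is at most $(4e/\xi)^n\le e^{h'}$, where $h':=n\ln(44p/\epsilon)$.

**Sampling.** Let $A_i$ be the $i$-th slice, $F_i:=\|A_i\|_F$ and $m_0:=2^{13}h'/\epsilon^2$. For each nonzero slice, let $m_i\ge1$ be the least power of two that is at least $m_0F_i^2/\|A\|_F^2$. Draw $m_i$ independent positions $\iota$, with probabilities $A_{i,\iota}^2/F_i^2$. The total number of samples is at most $2m_0+n$.

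For a rounded $u$, each sample gives the number $F_i^2(u^{\otimes(p-1)})_\iota/A_{i,\iota}$. Its mean is $\mu_i:=\langle A_i,u^{\otimes(p-1)}\rangle$, and its second moment is at most $F_i^2$.

**Query.** For $b=1,2,4,\dots,m_i$, split these numbers into $b$ equal groups. Let $J_b$ be the interval of radius $4F_i\sqrt{b/m_i}$ around the median of the group means. Also let $J_{2m_i}:=[-F_i,F_i]$. Find the least $b$ for which $\bigcap_{b'\ge b}J_{b'}$ is nonempty, and output its midpoint as coordinate $i$. With nested groups and linear-time medians, this takes $O(pm_i)$ time.

**Error.** By Chebyshev's inequality, a group mean misses $\mu_i$ by more than the radius with probability at most $1/16$. Hence
$$\Pr[\mu_i\notin J_b]\le2^b16^{-b/2}=2^{-b}.$$
Let $\beta_i$ be the least $b$ such that $\mu_i\in J_{b'}$ for all $b'\ge b$. The output and $\mu_i$ both lie in $J_{\beta_i}$, so they differ by at most $8\|A\|_F\sqrt{\beta_i/m_0}$. If $\beta_i=2b$, then $\mu_i\notin J_b$. Therefore
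$$\mathbb E\,e^{\beta_i/8}\le e^{1/8}+\sum_{b\ge1}(e^{1/4}/2)^b\le3 .$$

The slices are sampled independently, so $\Pr[\sum_i\beta_i>32h']\le3^ne^{-4h'}\le e^{-3h'}$. Take a union bound over the rounded queries. With probability at least $1-e^{-n}$, each has squared error at most
$$2048\,h'\|A\|_F^2/m_0=\epsilon^2\|A\|_F^2/4 .$$
Adding the rounding error completes the proof. ∎

## D Lower Bounds

**Theorem D.1** (Formal version of Theorem 1.2). *Suppose that*

- *$\epsilon\le10^{-5}$;*
- *$q:=\min\{n^{p-1},\lfloor10^{-10}/\epsilon^2\rfloor\}$ and $M:=nq$.*

*Then:*

1. *Consider a randomized summary of $A$ made of oblivious linear measurements, or of bits. Suppose that, for each $A$ and each fixed choice of unit $x_2,\dots,x_p$, it estimates $A(I,x_2,\dots,x_p)$ within $\epsilon\|A\|_F$ with probability $0.9$. Its size then exceeds $M/2$.*
2. *For some $A$, every multilinear circuit $\widehat A$ with $\|\widehat A-A\|\le\epsilon\|A\|_F$ has $\Omega(M/\log(pM))$ gates.*

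*Proof.* Fix $q$ distinct standard basis tensors $e_1,\dots,e_q\in\mathbb R^{n^{p-1}}$, and let $A:=\sum_jg_j\otimes e_j$ with $g_j\in\mathbb R^n$. Each $g_j$ is a contraction of $A$ with basis vectors.

**Part 1.** Let the $g_j$ be independent standard Gaussian vectors, and suppose that the size is at most $M/2$. With probability $0.99$ we have $\|A\|_F\le10\sqrt M$. So each $g_j$ is recovered within $10^{-4}\sqrt n$ with probability at least $0.89$. By Markov's inequality, with probability more than $1/2$ this happens for all $j$ in some set $T$ of size at least $3q/4$. Fix the randomness of the algorithm so that this remains true.

A standard Gaussian in dimension $D$ lies in a given ball of radius $\rho$ with probability at most $(\rho\sqrt{e/D})^D$. For $D\ge M/4$ and $\rho=10^{-4}\sqrt M$, this is at most $0.14^M$.

Now fix $T$.

- For linear measurements, condition on their values and on the $g_j$ with $j\notin T$. The estimates are then determined. The remaining blocks form a standard Gaussian on an affine space of dimension at least $M/4$. So they are all recovered with probability at most $0.14^M$.
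- For bits, a union bound over the possible summaries gives probability at most $2^{M/2}0.14^M$.

Summing over $T$ gives at most $(2^{3/2}\cdot0.14)^M<1/2$, a contradiction.

**Part 2.** Let the $g_j$ range over $\{\pm1\}^n$. A valid $\widehat A$ reproduces each $g_j$ with squared error at most $\epsilon^2M\le n/100$. So its signs are correct on at least $99\%$ of these $M$ entries. One sign pattern serves at most $2^{0.1M}$ tensors, and hence at least $2^{0.9M}$ patterns are needed.

Suppose that $s\le M/2$ gates always suffice. There are at most $(2(pn+s)^2)^s$ wirings. For a fixed wiring, each entry of $\widehat A$ is a polynomial in at most $2s$ constants. Its degree is at most $s$, because the two factors of a product have disjoint types and so share no gate.

Any $M\ge v$ polynomials of degree at most $D$ in $v\ge2$ variables have at most $(50DM/v)^v$ sign patterns [Mat02, Theorem 6.2.1]. Therefore
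$$(2(pn+s)^2)^s\,(25M)^{2s}\ge2^{0.9M},$$
which gives $s=\Omega(M/\log(pM))$. ∎

Part 1 also holds for queries with $x_2=\dots=x_p$, with constants depending on $p$, when $n\ge p$. Index the $e_j$ by strictly increasing tuples, and query the normalized indicator of the $j$-th tuple. The contraction is then $(p-1)^{-(p-1)/2}g_j$.
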